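\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\va{\varepsilon}
\def\one{\mathbf{1}}
\def\ab{\bar a}
\def\hm{\widehat m}

\title{\bf Sharp Tail Estimates for Additive Functionals of Metropolis--Hastings and Pseudo-Marginal Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the probability that a Metropolis--Hastings average misses its target by a given amount. When the chain of accepted states has a spectral gap and a uniformly integrable transition operator, we prove upper and lower bounds with asymptotically equal exponents, from the scale of the central limit theorem up to the linear scale. The exponent depends only on the asymptotic variance and on one explicit integral involving the rejection probability. The function need not be bounded, the chain need not be geometrically ergodic, and no regular variation is assumed. For bounded functions, under a further condition, we find the probability of large errors up to a factor $1+o(1)$. The results apply to independence samplers and to pseudo-marginal algorithms with unbounded noise.
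\\
AMS subject classifications: Primary 60F10, 60J22, secondary 60E15, 65C05\\
Keywords: Metropolis--Hastings algorithm, pseudo-marginal algorithm, large deviations, multiplicative drift
\end{abstract}

\section{Introduction}

The error of a Markov Chain Monte Carlo estimate is described by the sum
$$
S_n=g(X_0)+\ldots+g(X_{n-1}),
$$
where $(X_i)$ is a Markov chain with stationary measure $\pi$ and $\pi g=0$. Many upper bounds on $\P(|S_n|>t)$ are known. For unbounded $g$, Adamczak and Bednorz \cite{AB} proved that a geometric drift condition with a function $V$, together with $|g|\le\kappa(\log V)^s$, gives a Bernstein type term with almost the asymptotic variance, plus terms of the form $\exp(-(t/A)^{1/(1+s)})$. They tested the bound on two Metropolis algorithms and found the constants, which involve the parameters of a minorization condition, too large for practical use.

This raises the question of what the error probability of such an algorithm actually is, and on which features of the algorithm it depends. The question is more pressing for samplers which are not geometrically ergodic, such as pseudo-marginal algorithms with unbounded noise \cite{AR}. A model for the answer is the following fact about independent summands (see \cite{Nag,BKLP}).

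\medskip
\noindent{\bf Nagaev's formula} {\it If $\xi_i$ are i.i.d., centered, with variance $\sigma^2$, and $-\log\P(|\xi_0|>u)\sim cu^\alpha$ for some $\alpha\in(0,1)$, then for $t/\sqrt n\to\infty$,
$$
-\log\P\Big(\Big|\sum_{i<n}\xi_i\Big|>t\Big)\sim\min_{0\le u\le t}\Big(\frac{(t-u)^2}{2n\sigma^2}+cu^\alpha\Big).
$$}

We prove a formula of this type for accept-reject chains. The role of the one large summand is played by one run of rejections, whose law is explicit.

Let $P$ be a transition function on a standard Borel space, reversible with respect to a probability measure $\pi$, of the form
$$
P(x,\cdot)=r(x)\delta_x+a(x)Q(x,\cdot),\qquad a=1-r\in(0,1].
$$
In a Metropolis--Hastings algorithm $r(x)$ is the probability of rejection at $x$, and $Q$ is the transition function of the accepted states. It is reversible with respect to
$$
\mu(dx)=\ab^{-1}a(x)\pi(dx),\qquad \ab=\pi a .
$$
We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Our assumption on the algorithm concerns $Q$ only.

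\begin{itemize}
\item[(A)] There is $\rho\in(0,1)$ such that $\|Qf\|_2\le\rho\|f\|_2$ whenever $\mu f=0$, and the family $\{(Qf)^2\colon\|f\|_2\le1\}$ is uniformly integrable with respect to $\mu$.
\end{itemize}

This holds if $Q$ is compact, irreducible and aperiodic. We will check that it holds for every independence sampler, and that it passes from an algorithm to its pseudo-marginal versions with state-independent noise.

Let $\pi g=0$ and put
$$
m=\frac{|g|}{\log(1/r)},\qquad M=\frac{1+|g|}{a},
$$
with $m=0$ where $r=0$. Note that $m\le|g|/a\le M$. We assume the following about $g$.

\begin{itemize}
\item[(B)] $M$ is essentially unbounded, $M\in L^{2+\delta}(\mu)$ for some $\delta>0$, and there is $C_0\ge1$ such that
\begin{equation}\label{tailcomp}
\mu(M>C_0v)\le C_0\,\mu(m>v,\ |g|\ge1/C_0)\qquad\text{for }v\ge C_0 .
\end{equation}
\end{itemize}

Bounded $M$ is the classical case of a bounded function of a chain with a spectral gap. Inequality \eqref{tailcomp} holds, for instance, if $r$ is bounded away from zero where $|g|$ is large and $|g|$ is bounded away from zero where $a$ is small, because $m\ge r|g|/a$.

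Under (A) and (B), $S_n/\sqrt n$ is asymptotically normal with a variance $\sigma^2>0$ (see \eqref{sigma}). Define
\begin{align}
J(u)&=-\log\int_{\{m>0\}}a(x)\,r(x)^{u/|g(x)|}\,\pi(dx),\label{defJ}\\
I_n(t)&=\min_{0\le u\le t}\Big(\frac{(t-u)^2}{2n\sigma^2}+\big(J(u)-\log n\big)_+\Big).\label{defI}
\end{align}
Up to rounding and boundary effects, $ne^{-J(u)}$ is the expected number of runs of rejections which contribute more than $u$, in absolute value, to $S_n$. By $\P_\nu$ we denote the law of the chain with $X_0\sim\nu$.

\begin{theo}\label{thmA}
Assume (A) and (B), and let $d\nu/d\mu\in L^p(\mu)$ for all $p<\infty$. For every $\eta>0$ there is $z<\infty$ such that, whenever $z\sqrt n\le t\le n/(4C_0)$,
$$
\exp\big(-(1+\eta)I_n(t)\big)\le\P_\nu(|S_n|>t)\le\exp\big(-(1-\eta)I_n(t)\big).
$$
\end{theo}

For bounded functions we can go beyond the logarithmic scale, under one more condition.

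\begin{itemize}
\item[(C)] There is $C_1$ such that for all small $s>0$,
$$
\sup_xQ(x,\{a<s\})\le C_1\pi(a<C_1s)\qquad\text{and}\qquad\mu(a<s)\ge\mu(a<2s)^{C_1}.
$$
\end{itemize}

The first inequality says that a newly accepted state is not much harder to leave than a draw from $\pi$. The second allows polynomial, log-normal and Weibull tails of $1/a$.

\begin{theo}\label{thmB}
Assume (A), (B) and (C), and let $g$ and $d\nu/d\mu$ be bounded. If $n\to\infty$, $0<t\le n/(4C_0)$ and $\sqrt n\,J(t)/t\to0$, then
$$
\P_\nu(|S_n|>t)=(1+o(1))\int\Big(n-\frac t{|g(x)|}\Big)_+a(x)\,r(x)^{t/|g(x)|}\,\pi(dx).
$$
\end{theo}

Here is a consequence for the log-normal noise model, which is used to tune particle MCMC \cite{DPDK}. The algorithm is recalled in Section \ref{secEx}.

\begin{coro}\label{corPM}
Consider a Metropolis--Hastings algorithm which satisfies (A) and whose acceptance probability is bounded away from zero. Run its pseudo-marginal version with noise $W$, where $\log W\sim\mathcal N(-s^2/2,s^2)$, $s>0$. For every bounded, centered, nonzero function $g$ of the original state there is $c>0$ such that, for $t/\sqrt n\to\infty$ and $t\le cn$,
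$$
-\log\P_\pi(|S_n|>t)\sim\min\Big(\frac{t^2}{2n\sigma^2},\frac{(\log t)^2}{2s^2}\Big).
$$
\end{coro}

Thus the normal approximation is correct on the logarithmic scale down to probabilities of about $\exp(-(\log n)^2/(8s^2))$, and no further. Beyond that level the leading term depends on the noise alone.

\paragraph{Remarks}
1. The exponent $I_n$ contains no small set, drift function or spectral gap. The kernel $Q$ enters only through $\sigma^2$. The same formula covers polynomial, log-normal and Weibull decay, as well as tails which oscillate between them. On the other hand, we do not compute the threshold $z$, so our bounds do not replace inequalities with explicit constants.

2. Some conditions like (A) and \eqref{tailcomp} are needed. One can move part of the rejections into $Q$, which changes $J$ without changing the chain, and uniform integrability rules this out. If $r\equiv0$, then $J$ says nothing about $g$, and \eqref{tailcomp} rules this out. We make no claim about algorithms whose accepted moves remain local in rare regions, such as random walk Metropolis for targets with exponential or heavier tails.

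3. Besides \cite{AB}, upper bounds for unbounded functions are proved in \cite{MPR,Lem,DMNS}, and for slowly mixing chains in \cite{DGM}. They hold over classes of processes and are in some cases optimal in order for the worst member of the class. Theorem \ref{thmA} identifies the exponent for each individual algorithm and function.

Large deviation principles at speed $n$ for empirical measures of Metropolis--Hastings chains are due to Milinanni and Nyquist. Their Lyapunov condition forces $r(x)\to0$ at infinity \cite{MN}. Sharp constants at sublinear speed are known for particular models, including reflected random walks \cite{BBRZ} and one-dimensional Langevin diffusions \cite{BBLZ} (see also \cite{NT}), where they come from variational problems on paths. Theorem \ref{thmB} is a principle of one big jump. For independent summands see \cite{DDS}, and for regularly varying stationary sequences see \cite{MW}.

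4. It is well known that rejections slow down convergence to equilibrium \cite{RT,BJ}. Rates of convergence for pseudo-marginal chains are given in \cite{AV,ALPW}. In particular, an upper bound with a squared logarithm in the exponent appears in \cite{ALPW} for the $L^2$ convergence under log-normal noise. These results concern the law of $X_n$ and the asymptotic variance, rather than the tail of $S_n$.

5. The representation by accepted states and holding times is taken from \cite{DR,DPDK,DL}. Compactness of the accepted part of the kernel was used in \cite{AP}, and uniformly integrable operators were brought into large deviation theory by Wu \cite{Wu}. Our main tool is a variant of the multiplicative drift condition of Kontoyiannis and Meyn \cite{KM}. That condition amounts to exponential integrability of excursions \cite{KM,AB}, which is not available here. We show that it holds, with the right variance, on the set where a single run has a finite exponential moment, and with a drift function bounded in every $L^p(\mu)$.

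\paragraph{}
Section \ref{sec2} collects the basic properties of runs and verifies our assumptions in examples. Section \ref{sec3} establishes the drift condition. In Section \ref{sec4} we prove the theorems and evaluate them in the examples.

\section{The tails of rejection runs}\label{sec2}

\subsection{Notation and preliminaries}

Let $(Y_i)_{i\ge0}$ be a Markov chain with transition function $Q$. Given $Y$, let $\tau_i\ge1$ be independent, with $\P(\tau_i>k\,|\,Y)=r(Y_i)^k$ for $k=0,1,\ldots$. The chain $X$ is obtained by repeating each $Y_i$ exactly $\tau_i$ times. We call $(Y_i,\tau_i)$ the $i$-th \emph{run}. It starts at time $T_i=\tau_0+\ldots+\tau_{i-1}$ and contributes $\xi_i=\tau_ig(Y_i)$. Each $S_k$, $k\le n$, lies between two consecutive partial sums of $\xi_0,\ldots,\xi_{n-1}$ (the empty sum included).

Unless a subscript is shown, $\P$ and $\E$ refer to $X_0\sim\mu$. The sequence of runs is then stationary and reversible, with $\E\tau_0=1/\ab$ and $\E\xi_0=0$, and its maximal correlation at lag $\ell$ is at most $\rho^\ell$. In particular, if $Z$ is a function of the runs with indices $\ge j+\ell$, or of those with indices $\le j-\ell$, then
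\begin{equation}\label{mix}
|\E h(Y_j)Z-\mu h\cdot\E Z|\le\rho^\ell\|h\|_2(\E Z^2)^{1/2}.
\end{equation}
Donsker's invariance principle holds for centered, square integrable stationary sequences with summable maximal correlations \cite[Section 19]{Bil}. So it holds for $(\xi_i)$, with variance $\bar\sigma^2=\sigma^2/\ab$, where
\begin{equation}\label{sigma}
\frac{\sigma^2}{\ab}=\mu\Big(\frac{(1+r)g^2}{a^2}\Big)+2\sum_{k\ge1}\Big\langle\frac ga,Q^k\frac ga\Big\rangle\ \ge\ \frac{1-\rho}{1+\rho}\Big\|\frac ga\Big\|_2^2>0 .
\end{equation}
By a change of time, $\sigma^2$ is the variance in the central limit theorem for $S_n$.

Relations between functions are understood $\mu$-almost everywhere. We write $\Pi f=\mu f$, $\|\cdot\|$ for the operator norm on $L^2(\mu)$, and $\chi_A$ for multiplication by $\one_A$. The uniform integrability in (A) means that
\begin{equation}\label{UI}
\|\chi_AQ\|=\|Q\chi_A\|\to0\qquad\text{uniformly as }\mu(A)\to0.
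\end{equation}
The letters $C,c$ denote positive constants which do not depend on $n$, $t$ or the parameter $\theta$ below, but may depend on an auxiliary $\va$. The constants implicit in $O(\va)$ do not depend on $\va$. Finally, set
$$
\hm=\max(m,M/C_0)\le M .
$$

\begin{lema}\label{lemJ}
Assume (B). The function $J$ is nonnegative, nondecreasing and concave, with $J(u)\to\infty$ and $J(u)=o(u)$ as $u\to\infty$. There is $c_1\in(0,1)$ such that for large $n$,
\begin{equation}\label{Jlog}
J(u)-\log n\ge c_1J(u)\qquad\text{for }u\ge\sqrt n .
\end{equation}
Moreover, for $u\ge0$ and $v\ge C_0$,
\begin{equation}\label{Jtail}
\mu(\hm>v)\le(1+C_0)\,\mu(m>v,\ |g|\ge1/C_0)\le Ce^{u/v-J(u)} .
\end{equation}
\end{lema}

\begin{proof}
The function $e^{-J(u)}=\ab\,\mu(e^{-u/m}\one_{m>0})$ is the Laplace transform of a subprobability measure, so it is nonincreasing and log-convex. It is at least $\ab e^{-u/v}\mu(m>v)$. This gives the second inequality in \eqref{Jtail}. It also gives $J(u)=o(u)$, since $m$ is unbounded by \eqref{tailcomp}. From $e^{-u/m}\le C(M/u)^{2+\delta}$ we get $J(u)\ge(2+\delta)\log u-C$, and hence \eqref{Jlog}. If $m>v$ and $|g|<1/C_0$, then $M\ge1/a>C_0v$. So the first inequality in \eqref{Jtail} follows from \eqref{tailcomp}.
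\end{proof}

We will use concavity through the inequalities $J(\lambda u)\ge\lambda J(u)$ for $\lambda\in[0,1]$ and
\begin{equation}\label{Jlip}
|J(t+y)-J(t)|\le|y|J(t)/t,\qquad y\ge-t .
\end{equation}

\subsection{Verifying the assumptions}\label{secEx}

By the Schwarz inequality,
\begin{equation}\label{schur}
\|Q\chi_A\|^2\le\sup_xQ(x,A).
\end{equation}

\paragraph{Example 1. Independence samplers}
Let $q$ be the proposal distribution, $\pi\ll q$, and $w=d\pi/dq$. The state space is $\{w>0\}$. The function $d(v)=\int\min(v,w)\,dq$ satisfies $d(1)\min(1,v)\le d(v)\le\min(1,v)$. We have $a=d(w)/w$, so $1/a$ is comparable with $1+w$. Moreover
$$
\ab\,\mu(dy)\le Q(x,dy)=\frac{\min(w(x),w(y))}{d(w(x))}\,q(dy)\le\frac{1+w(y)}{d(1)}\,q(dy).
$$
The first inequality gives the spectral gap, as observed in \cite{DL}. The second gives \eqref{UI}, by \eqref{schur}. It also gives the first part of (C), since $w\ge1$ where $a$ is small. So (A) and the first part of (C) hold for every independence sampler.

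\paragraph{Example 2. Pseudo-marginal algorithms}
Take a Metropolis--Hastings algorithm with target $\pi_0$, proposal $q(x,dy)$ and Hastings ratio $R(x,y)$, and denote its characteristics by $a_0,Q^0,\mu_0$. Let $W>0$ have law $\lambda$ and mean one. From $(x,w)$, the pseudo-marginal chain proposes independent $y\sim q(x,\cdot)$ and $w'\sim\lambda$, and accepts them with probability $\min(1,R(x,y)w'/w)$. It is reversible with respect to $\pi(dx,dw)=\pi_0(dx)\,w\lambda(dw)$.

\begin{prop}\label{propPM}
If the original algorithm satisfies (A), then so does its pseudo-marginal version. Suppose also that $\inf a_0>0$, that $W$ is unbounded with $\E W^{2+\delta}<\infty$, and that $g=g(x)$ is bounded, centered and nonzero. Then (B) holds and
\begin{equation}\label{JPM}
c\,\E e^{-Cu/W}\one_{W\ge C}\le e^{-J(u)}\le\E e^{-cu/(1+W)} .
\end{equation}
If moreover $\P(W>2v)\ge\P(W>v)^C$ for large $v$, then (C) holds.
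\end{prop}

\begin{proof}
We have $\min(w,Rw')\ge\min(1,w)\min(1,R)\min(1,w')$. Together with Jensen's inequality this gives
\begin{equation}\label{wa}
c\min(1,w)\,a_0(x)\le w\,a(x,w)\le\min\big(\max(1,w)a_0(x),\ \varrho(x)\big),
\end{equation}
where $\varrho(x)=\int R(x,y)q(x,dy)$ and $\pi_0\varrho\le1$. Note that $\ab\mu=wa\cdot(\pi_0\otimes\lambda)$.

Given $(x,w)$ and the accepted $y$, the accepted $w'$ has, with respect to $\lambda$, the density
\begin{equation}\label{newW}
\frac{\min(1,kw')}{\E\min(1,kW)}\le\frac{1+w'}{\E\min(1,W)},\qquad k=R(x,y)/w .
\end{equation}
Let $\Omega=\{1/L\le w\le L\}$. By \eqref{schur} and \eqref{newW}, $\|Q-\chi_\Omega Q\chi_\Omega\|\to0$ as $L\to\infty$. By \eqref{wa}, $\mu$ is comparable with $\mu_0\otimes\lambda$ on $\Omega$, and on $\Omega\times\Omega$ the kernel $Q$ is at most $C_LQ^0(x,dy)\lambda(dw')$. Hence $Q$ inherits uniform integrability from $Q^0$.

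If $Q$ had no spectral gap, there would be $f_k$ with $\mu f_k=0$, $\|f_k\|_2=1$ and $\|Qf_k\mp f_k\|_2\to0$, for one choice of sign. Then $(f_k^2)$ is uniformly integrable and $\E(f_k(Y_0)\mp f_k(Y_1))^2\to0$. Let $\lambda_1$ be the probability measure proportional to $\min(1,w)\lambda(dw)$. The law of $(Y_0,Y_1)$ dominates a positive multiple of $\mu_0(dx)Q^0(x,dy)\lambda_1(dw)\lambda_1(dw')$. By the spectral gap of $Q^0$, the variance of $f_k$ under $\mu_0\otimes\lambda_1$ tends to zero. This measure is equivalent to $\mu$, so $f_k-c_k\to0$ in $\mu$-measure for some constants $c_k$. By uniform integrability the convergence holds in $L^2(\mu)$, a contradiction. This proves (A).

Under the further assumptions, \eqref{wa} gives $M\le C(1+w)$ and shows that the $w$-marginal of $\ab\mu$ is at most $\lambda$. Choose a set $H$ with $\pi_0(H)>0$ on which $|g|\ge c$ and $\varrho\le C$. On $H\times\{w\ge C'\}$, for large $C'$, we have $a\le C/w$, $m\ge c'w$ and $\mu\ge c'\pi_0\otimes\lambda$. These facts give \eqref{JPM}, the moment condition, and, for large $v$,
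$$
\mu(M>v)\le C\P(W>cv),\qquad\mu(m>v,\ |g|\ge c)\ge c\P(W>Cv).
$$
This proves (B) and, under the last assumption, the second part of (C). For the first part, \eqref{newW} gives $Q(\cdot,\{a<s\})\le C\E W\one_{W>c/s}$, while $\pi(a<C_1s)\ge\pi_0(H)\E W\one_{W>C/(C_1s)}$.
\end{proof}

\paragraph{Example 3. Random walk proposals and light tails}
Let $\pi$ have density proportional to $e^{-U}$ on $\R^d$, where $U(x)=|x|^\beta/\beta$ and $\beta>1$. Let the proposed increments have a symmetric, positive, bounded density $q$. If $|x|\to\infty$ and $x/|x|\to e$, then $U(x+y)-U(x)\to\pm\infty$ according to the sign of $e\cdot y$. Hence $r(x)\to1/2$, and $\inf a>0$ by continuity.

The operator $aQ$ on $L^2(\pi)$ is unitarily equivalent to the one with kernel $q(y-x)e^{-|U(x)-U(y)|/2}$ on $L^2(dx)$. The row integrals of this kernel are at most one and vanish at infinity. By Schur's test the operator is a norm limit of Hilbert--Schmidt operators. Thus $Q$ is compact and has a positive density, so (A) holds. Condition (B) holds for every unbounded continuous $g$ of polynomial growth.

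\section{The main tool. A truncated multiplicative drift condition}\label{sec3}

From now on (A) and (B) are in force. We begin with a statement about the chain of accepted states. It is important that the weights below are only bounded, and need not be uniformly close to one.

\begin{lema}\label{key}
Let $b_\theta\ge0$ be uniformly bounded functions such that $(b_\theta-1)/\theta\to f$ in $L^2(\mu)$ as $\theta\downarrow0$, where $\mu f=0$. Assume that
$$
\limsup_{\theta\downarrow0}\theta^{-2}\mu(b_\theta-1)+\sum_{k\ge1}\langle f,Q^kf\rangle<0 .
$$
Then for every $p\in[2,\infty)$ and all small $\theta$ there is $\varphi\ge1$ with $b_\theta Q\varphi\le\varphi$ and $\|\varphi\|_p\le C$.
\end{lema}

\begin{proof}
Write $b=b_\theta$ and $Q_*=Q-\Pi$. By interpolation between $L^2$ and $L^\infty$, the norm of $Q_*^k$ on $L^p$ is at most $2\rho^{2k/p}$, so $1-Q_*$ is invertible on $L^p$. Since $b\to1$ boundedly in measure, \eqref{UI} gives $\|(b-1)Q_*\|\to0$. By interpolation the same holds on $L^p$. Therefore $R=(1-bQ_*)^{-1}$ exists for small $\theta$ and converges in norm to $(1-Q_*)^{-1}$, on both $L^2$ and $L^p$. As $\mu Q_*=0$, we have
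\begin{equation}\label{muR}
\mu(Rh)=\mu h+\langle b-1,Q_*Rh\rangle .
\end{equation}
Put $\psi=Rb=1+R(b-1)$. Then $\|\psi\|_p\le C$ and $\|\psi-1\|_2\le C\theta$. By \eqref{muR} with $h=b-1$ and the assumption of the lemma,
\begin{equation}\label{margin}
1-\mu\psi\ge c\theta^2 .
\end{equation}

We claim that $\sum_k(bQ)^k$ converges on $L^2$. The self-adjoint operator $S=\sqrt b\,Q_*\sqrt b$ has norm at most $\|bQ_*\|\le\rho+o(1)$, and $\langle\sqrt b,(1-S)^{-1}\sqrt b\rangle=\mu\psi$. The Schwarz inequality gives $\langle\sqrt b,h\rangle^2\le\mu\psi\cdot\langle h,(1-S)h\rangle$. Hence
$$
\langle h,(1-\sqrt b\,Q\sqrt b)h\rangle\ge(1-\mu\psi)(1-\|S\|)\|h\|_2^2 .
$$
The operator $\sqrt b\,Q\sqrt b$ preserves positivity, so its norm is the supremum of its quadratic form on the unit sphere. This is less than one, and the claim follows.

Thus $(1-bQ)^{-1}h\ge h$ for $h\ge0$. A direct computation shows that
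\begin{equation}\label{green}
(1-bQ)^{-1}h=Rh+\frac{\mu(Rh)}{1-\mu\psi}\,\psi .
\end{equation}
In particular $\psi=(1-\mu\psi)(1-bQ)^{-1}b\ge0$. Now take $h=\one_{\{\psi<1/2\}}$ and
$$
\varphi=2\psi+(1-bQ)^{-1}h .
$$
Then $\varphi\ge2\psi+h\ge1$ and $\varphi-bQ\varphi=2(1-\mu\psi)b+h\ge0$. By Chebyshev's inequality $\mu h=\|h\|_2^2\le C\theta^2$, so $|\mu(Rh)|\le C\theta^2$ by \eqref{muR}. The bound on $\|\varphi\|_p$ follows from \eqref{margin} and \eqref{green}.
\end{proof}

For a fixed $\va\in(0,1)$ set
$$
D_\theta=\{\theta\hm\le1-\va\},\qquad\kappa_\theta=(1+\va)\sigma^2\theta^2/2 .
$$

\begin{prop}\label{drift}
For every $p\in[2,\infty)$ and all small $\theta>0$ there is $\varphi\ge1$ such that $\|\varphi\|_p\le C$ and
$$
P\varphi\le\exp(-\theta g+\kappa_\theta)\,\varphi\qquad\text{on }D_\theta .
$$
\end{prop}

\begin{proof}
Put $\zeta=\theta g-\kappa_\theta$. On $D_\theta$ we have $\zeta\le C_0$ and $re^\zeta\le r^\va\le1-\va a$. So the function
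\begin{equation}\label{defb}
b=\one_{D_\theta}\frac{ae^\zeta}{1-re^\zeta},
\end{equation}
which at $x\in D_\theta$ equals $\E(e^{\zeta(x)\tau_0}|Y_0=x)$, is bounded by $e^{C_0}/\va$. On $D_\theta$,
$$
b-1=\frac{e^\zeta-1}{1-re^\zeta},\qquad b-1-\frac\zeta a=\frac{a(e^\zeta-1-\zeta)+r\zeta(e^\zeta-1)}{a(1-re^\zeta)} .
$$
Consequently
\begin{equation}\label{dom}
|b-1|\le C\theta M,\qquad|b-1-\zeta/a|\le C\theta^2M^2 .
\end{equation}
These bounds also hold off $D_\theta$, where $\theta M>1-\va$. We have $\mu(\zeta/a)=-\kappa_\theta/\ab$. By dominated convergence, $(b-1)/\theta\to g/a$ in $L^2(\mu)$ and
$$
\theta^{-2}\mu(b-1)\to\mu\Big(\frac{(1+r)g^2}{2a^2}\Big)-\frac{(1+\va)\sigma^2}{2\ab}.
$$
By \eqref{sigma}, the quantity in the assumption of Lemma \ref{key} equals $-\va\sigma^2/(2\ab)$. The lemma gives $\varphi$ with $ae^\zeta Q\varphi\le(1-re^\zeta)\varphi$ on $D_\theta$, that is $e^\zeta P\varphi\le\varphi$.
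\end{proof}

Because $p$ is arbitrary, a visit to a rare set $A$ costs almost the full factor $\mu(A)$ even under the exponential weight.

\begin{coro}\label{corU}
For all small $\theta>0$ and all $n\ge1$, $t>0$ and measurable $A$,
\begin{align}
\P\big(\exists k\le n\colon\ |S_k|>t,\ X_0,\ldots,X_{k-1}\in D_\theta\big)&\le Ce^{-\theta t+n\kappa_\theta},\label{U1}\\
\P\big(|S_n|>t,\ X_0,\ldots,X_{n-1}\in D_\theta,\ \exists i<n\colon X_i\in A\big)&\le Cn\,e^{-\theta t+n\kappa_\theta}\mu(A)^{1-\va}.\label{U2}
\end{align}
\end{coro}

\begin{proof}
Our assumptions are symmetric in $\pm g$, so we may drop the absolute values. Let $e_\theta=e^{\theta g}\one_{D_\theta}$ and take $\varphi$ from Proposition \ref{drift} with $p=2/\va$. The sequence $e^{-k\kappa_\theta}\varphi(X_k)\prod_{i<k}e_\theta(X_i)$ is a nonnegative supermartingale and $\varphi\ge1$. This gives \eqref{U1}, and also
$$
\E_x\prod_{i<k}e_\theta(X_i)\le e^{k\kappa_\theta}\varphi(x).
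$$
To prove \eqref{U2} we split the expectation of $\prod_{i<n}e_\theta(X_i)$ according to the first time $j$ at which $X_j\in A$. The term $j=0$ is at most $e^{n\kappa_\theta}\mu(\varphi\one_A)$. For $j\ge1$ we use $\mu\le\pi/\ab$ and condition the stationary chain on $X_j=x\in A$. The past and the future are then independent copies of the chain started at $x$. Since $X_{j-1}\notin A$, the first step into the past is not a rejection. So this term is at most
$$
\ab^{-1}e^{n\kappa_\theta}\int_Aa\,(Q\varphi)\,\varphi\,d\pi=e^{n\kappa_\theta}\mu(\one_A\varphi\,Q\varphi)\le e^{n\kappa_\theta}\|\varphi\|_p^2\,\mu(A)^{1-2/p}.
$$
Summing over $j$ and using Markov's inequality ends the proof.
\end{proof}

\section{Tail asymptotics for additive functionals}\label{sec4}

To prove Theorem \ref{thmA} it suffices to show that $-\log\P_\nu(|S_n|>t)\sim I_n(t)$ along every sequence of pairs $(n,t)$ with $t/\sqrt n\to\infty$ and $t\le n/(4C_0)$. Fix such a sequence and write $I=I_n(t)$. Then $n\to\infty$, and by Lemma \ref{lemJ}, for large $n$,
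\begin{equation}\label{Iprop}
I\to\infty,\qquad I\le\frac{t^2}{2n\sigma^2},\qquad I\le J(t)-\log n=o(n).
\end{equation}

\subsection{The upper bound}

By H\"older's inequality $\P_\nu(E)\le\|d\nu/d\mu\|_p\,\P(E)^{1-1/p}$ for every $p$, so we may assume that $\nu=\mu$. Fix a small $\va>0$ and put
$$
\theta_k=(1-\va)^k\sqrt{\frac{2I}{n\sigma^2}},\qquad v_k=\frac{1-\va}{\theta_k},\qquad V=\max_{i<n}\hm(X_i).
$$
By \eqref{Iprop}, $\theta_0\to0$ and $\theta_0\le t/(n\sigma^2)$. Let $K\le C\log n$ be the first index with $v_K\ge t$. From \eqref{U1} with $\theta=\theta_0$ we get
$$
\P(|S_n|>t,\ V\le v_0)\le Ce^{-(1-\va)I}.
$$
A union bound over $Y_0,\ldots,Y_{n-1}$ and \eqref{Jtail} give
$$
\P(V>v_K)\le n\mu(\hm>t)\le Cne^{-J(t)}\le Ce^{-I}.
$$

Now let $1\le k\le K$, $\theta=\theta_k$ and $u=t-n\sigma^2\theta$. Then $\va t\le u\le t$, so $u\ge\sqrt n$. As $v_{k-1}=(1-\va)^2/\theta$, inequality \eqref{Jtail} at the point $(1-\va)^2u$ gives
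$$
\mu(\hm>v_{k-1})\le C\exp\big(\theta u-(1-\va)^2J(u)\big).
$$
We insert this into \eqref{U2} and use $\theta=(t-u)/(n\sigma^2)$ and \eqref{Jlog}. The result is
\begin{align*}
\P(|S_n|>t,\ v_{k-1}<V\le v_k)&\le C\exp\Big(-(1-\va)\frac{(t-u)^2}{2n\sigma^2}-(1-3\va)J(u)+\log n\Big)\\
&\le C\exp\big(-(1-4\va/c_1)I-\va J(u)\big).
\end{align*}
Since $J(u)\ge\log n$, the factor $e^{-\va J(u)}$ absorbs the summation over $k$. As $\va$ is arbitrary, the upper bound of Theorem \ref{thmA} is proved. \qed

\subsection{The lower bound}

Fix $\va\in(0,1/10)$. Let $S'_k$ be the sum of $g$ over the first $k$ time steps of the trajectory formed by the runs $1,2,\ldots$. We need a moderate deviation estimate which tolerates a random starting time.

\begin{lema}\label{gauss}
Let $y/\sqrt n\to\infty$ and $y=o(n)$. Let $\Gamma$ be the event that $S'_k\ge-\sqrt n$ for all $k\le n$ and $S'_k\ge y$ for $(1-\va)n\le k\le n$. Then
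$$
\P_x(\Gamma)\ge\exp\Big(-(1+O(\va))\frac{y^2}{2n\sigma^2}\Big)
$$
for all $x$ in a set whose $\mu$-measure tends to one.
\end{lema}

\begin{proof}
Let $\varpi$ be the probability that a standard Brownian motion on $[0,1]$ ends above $z$ and stays above $-z$. By the reflection principle we can fix $z$ so large that $\varpi/2\ge e^{-(1+\va)z^2/2}$. Put
$$
L=\Big\lfloor\Big(\frac{(1-3\va)n\ab z\bar\sigma}y\Big)^2\Big\rfloor,\qquad K=\Big\lceil\frac{n\ab}{(1-\va)L}\Big\rceil=(1+O(\va))\frac{y^2}{n\sigma^2z^2}.
$$
Then $L\to\infty$ and $L=o(n)$. Let $F$ be the event that
$$
\sum_{i=1}^L\xi_i\ge z\bar\sigma\sqrt L,\qquad\min_{k\le L}\sum_{i=1}^k\xi_i\ge-z\bar\sigma\sqrt L,\qquad\Big|\sum_{i=1}^L\tau_i-\frac L{\ab}\Big|\le\frac{\va L}{\ab}.
$$
By the invariance principle and the law of large numbers, $\P(F)\to\varpi$.

Suppose that $F$ occurs in each of $K$ consecutive blocks of $L$ runs. These blocks last at least $n$ time steps, and $S_k'\ge-z\bar\sigma\sqrt L$ throughout. For $(1-\va)n\le k\le n$ we have $S'_k\ge((1-2\va)n\ab/L-2)z\bar\sigma\sqrt L\ge y$. Hence $\P_x(\Gamma)\ge T^K1(x)$, where $Th(x)=\E_x\one_Fh(Y_L)$.

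We claim that $\|T-\varpi\Pi\|\to0$. For unit vectors $h_1,h_2$ we have $|\langle h_1,Th_2\rangle|\le\|h_1\|_1\|h_2\|_1+\rho^L$, and the same bound holds for vectors of smaller norm. The part of a unit vector where it exceeds $\Lambda$ in absolute value has $L^1$ norm at most $1/\Lambda$. It is therefore enough to treat $|h_1|,|h_2|\le\Lambda$, with $\Lambda$ fixed. Deleting the first and the last $\lfloor L^{1/4}\rfloor$ runs from the sums defining $F$ changes $F$ by an event of probability $o(1)$. Then \eqref{mix}, used twice, gives $\langle h_1,Th_2\rangle=\varpi\,\mu h_1\,\mu h_2+o(1)$ uniformly. This proves the claim.

If $\|h-\mu h\|_2\le\mu h$, the claim gives $\mu(Th)\ge\varpi\mu h/2$ and $\|Th-\mu(Th)\|_2\le o(1)\mu(Th)$, with $o(1)$ independent of $h$. By induction, $h=T^K1$ satisfies $\mu h\ge(\varpi/2)^K$ and $\|h/\mu h-1\|_2\to0$. The lemma follows from Chebyshev's inequality.
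\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmA}]
Let $u$ attain the minimum in \eqref{defI}. By \eqref{Iprop}, $t-u=o(n)$. Passing to subsequences, we may assume that one of the following cases always occurs:
$$
\text{(i) }u\le\va t,\qquad\text{(ii) }\va t<u<(1-\va)t,\qquad\text{(iii) }u\ge(1-\va)t .
$$
In cases (i) and (ii) we have $t=o(n)$.

In case (i) we apply Lemma \ref{gauss} with $y=(1+\va)t$. With $\P_\nu$-probability tending to one, $Y_0$ lies in the set given by the lemma, $\tau_0\le\va n$ and $|\xi_0|<\va t$. On this event $\Gamma$ implies $S_n>t$. Hence $\P_\nu(S_n>t)\ge e^{-(1+O(\va))I}$.

In case (ii), let $\Gamma$ be the event of Lemma \ref{gauss} with $y=t-u$, and let $p_n$ be the lower bound stated there. In case (iii), let $\Gamma=\{\min_{k\le n}S'_k\ge-\va u\}$ and $p_n=1/2$. Here $\P(\Gamma)\to1$ by the invariance principle. In both cases the set $\mathcal G=\{x\colon\P_x(\Gamma)\ge p_n\}$ satisfies $\mu(\mathcal G)\to1$, and on $\Gamma$ we have $\min_{k\le n}S'_k\ge-\va u$. We will place one long run in front of $\Gamma$. Write $J=J(u)$. By \eqref{Jlog}, $J\le I/c_1$.

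\smallskip
\noindent\emph{Step 1. The location of the long run.} We have $\mu(e^{-u/m})\ge e^{-J}$. Divide the range $0\le u/m<2J$ into intervals of length $\va J$. The pigeonhole principle gives $v$ such that
\begin{equation}\label{choosev}
\va J\le u/v\le3J,\qquad\mu(m>v)\,e^{-u/v}\ge c\,e^{-(1+\va)J}.
\end{equation}
As $J=o(u)$, we have $v\to\infty$. Put
$$
A=\{m>v,\ g\ge1/C_0\},\qquad B=\{\hm>v\}.
$$
Replacing $g$ by $-g$ if necessary, we may assume by \eqref{Jtail} that $\mu(B)\le C\mu(A)$. Let $\ell$ be the least integer with $\rho^\ell\le\mu(A)$, and let $N=\lfloor\min(n/J,v^2)\rfloor$. Since $\mu(A)\le\mu(M>v)=o(v^{-2})$, we have
\begin{equation}\label{lN}
\log(1/\mu(A))+\ell\le CJ,\qquad cn/J^2\le N=o(n),\qquad(\ell+N)\mu(B)\to0 .
\end{equation}

\noindent\emph{Step 2. The neighbouring runs.} Fix $j$ with $\ell<j\le\ell+N$ and condition on $Y_j\in A$. All estimates below are uniform in $j$. By \eqref{UI} and \eqref{lN},
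$$
\sum_{k=1}^{\ell+N}\frac{\langle\one_A,Q^k\one_B\rangle}{\mu(A)}\le(\ell+N)\mu(B)+\frac{\|Q\chi_A\|}{1-\rho}\sqrt{\frac{\mu(B)}{\mu(A)}}\to0 .
$$
So, by reversibility, with conditional probability $1-o(1)$,
\begin{equation}\label{ev1}
Y_i\notin B\qquad\text{for all }i\le j+\ell,\ i\ne j .
\end{equation}

Given $\lambda>0$, use \eqref{UI} to choose $L$ so large that the operator $h\mapsto Q(e^{\lambda\one_{M>L}}h)$ has norm at most $2$. Let $N_L$ count the indices $i\in(j,j+\ell]$ with $M(Y_i)>L$. The conditional mean of $e^{\lambda N_L}$ is at most $2^\ell\mu(A)^{-1/2}$. By Jensen's inequality that of $N_L$ is at most $CJ/\lambda$. Off $B$ we have $M\le C_0v$. Therefore
$$
\E\Big(\sum_{0<|i-j|\le\ell}M(Y_i)\one_{Y_i\notin B}\ \Big|\ Y_j\in A\Big)\le2\ell L+\frac{CvJ}\lambda\le o(u)+\frac{Cu}{\lambda},
$$
where $C$ does not depend on $\lambda$. So the left hand side is $o(u)$. Since $M(Y_i)$ is the mean of $\tau_i+|\xi_i|$ given $Y$, we have with conditional probability $1-o(1)$,
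\begin{equation}\label{ev2}
\sum_{0<|i-j|\le\ell}(\tau_i+|\xi_i|)\le\va u/4 .
\end{equation}

Finally, consider the conditions
\begin{equation}\label{ev3}
T_{j-\ell}\le\va n/4,\qquad\Big|\sum_{i<j-\ell}\xi_i\Big|\le\va u/2,\qquad Y_{j+\ell}\in\mathcal G,\qquad\frac{d\nu}{d\mu}(Y_0)\ge\frac12 .
\end{equation}
Unconditionally, the first three have probability $1-o(1)$ and the last has a fixed positive probability. By \eqref{mix}, conditioning on $Y_j\in A$ changes each of these probabilities by at most $\rho^\ell\mu(A)^{-1/2}=o(1)$.

Let $E_j$ be the event that $Y_j\in A$ and \eqref{ev1}--\eqref{ev3} hold. We have shown that $\P_\nu(E_j)\ge\P(E_j)/2\ge c\mu(A)$. By \eqref{ev1} these events are disjoint.

\smallskip
\noindent\emph{Step 3. Conclusion.} The event $E_j$ involves neither $\tau_j$ nor the runs after $j+\ell$. Hence, given $E_j$, with probability at least $p_ne^{-(1+6\va)u/v}$ we have $\xi_j>(1+6\va)u$ and the runs after $j+\ell$ realize $\Gamma$. We check that then $S_n>t$.

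The runs $i\le j+\ell$, $i\ne j$, last at most $\va n/2$ in total and contribute at least $-\va u$ to $S_n$. The runs after $j+\ell$ also contribute at least $-\va u$. Run $j$ starts before time $n/2$, so it contributes at least $\min(\xi_j,n/(2C_0))\ge(1+6\va)u$. In case (iii) this gives $S_n\ge(1+4\va)u>t$. In case (ii), if $\tau_j\le\va n/2$, the runs after $j+\ell$ occupy at least $(1-\va)n$ of the $n$ time steps and contribute at least $t-u$. If $\tau_j>\va n/2$, run $j$ alone contributes at least $\va n/(2C_0)\ge2t$. Either way $S_n>t$.

Summing over $j$ and using \eqref{choosev} and \eqref{lN}, we obtain
$$
\P_\nu(|S_n|>t)\ge cN\mu(A)e^{-(1+6\va)u/v}p_n\ge n\,e^{-(1+20\va)J}p_n\ge e^{-(1+O(\va))I}.\qedhere
$$
\end{proof}

\subsection{Exact asymptotics}

\begin{proof}[Proof of Theorem \ref{thmB}]
Write $J=J(t)$ and $\theta=J/t$. By assumption $n\theta^2\to0$, and so $\theta J=t\theta^2\to0$ and $J\to\infty$. Denote the integral in the theorem by $\Lambda_n$. The function $e^{-t/m}$ is a mixture of the indicators $\one_{m>v}$, in which the levels $v<C_0$ have total weight $e^{-t/C_0}=o(e^{-J})$. By \eqref{Jtail}, the set $\{|g|\ge1/C_0\}$ therefore carries a fixed proportion of the integral \eqref{defJ}. On this set $n-t/|g|\ge n/2$. Hence
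\begin{equation}\label{Lam}
cne^{-J}\le\Lambda_n\le ne^{-J}.
\end{equation}
As $d\nu/d\mu$ is bounded, we may neglect events of $\P$-probability $o(ne^{-J})$.

\smallskip
\noindent\emph{Step 1. States with long runs are isolated.} Let $B=\{\theta M>1/20\}$. Since $g$ is bounded, $M$ is comparable with $1/a$. By \eqref{Jtail}, $\mu(M>2C_0/\theta)\le Ce^{-J/2}$. The second part of (C) then gives $\mu(a<C\theta)\le e^{-cJ}$ for each fixed $C$, with $c$ depending on $C$. Since also $\mu(B)\le C\theta^{2+\delta}$, we get
$$
n\mu(B)\le Cn\theta^2\mu(B)^{\delta/(2+\delta)}\le e^{-cJ}.
$$
As $1/a\in L^2(\mu)$, we have $\pi(\cdot)\le C\mu(\cdot)^{1/2}$ and $\pi(1/a)<\infty$. So the first part of (C) gives
\begin{equation}\label{supQ}
\sup_xQ(x,B)\le e^{-cJ},\qquad\sup_xQM(x)<\infty .
\end{equation}

Choose $\ell\le CJ$ with $\rho^\ell\le e^{-5J}$. For $j<n$, let $E_j$ now denote the event that $Y_i\notin B$ for all $i<n$, $i\ne j$. We use \eqref{supQ} and reversibility for $|i-j|\le\ell$, and \eqref{mix} for the remaining indices on each side. This gives $c_2\in(0,1)$ such that for every $0\le h\le1$,
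\begin{equation}\label{second}
\E h(Y_j)\one_{E_j^c}\le e^{-c_2J}\mu h+2e^{-5J}.
\end{equation}

\noindent\emph{Step 2. There is exactly one such state.} Let $\mathcal N$ be the number of $i<n$ with $Y_i\in B$. We show that
\begin{equation}\label{one}
\P(|S_n|>t,\ \mathcal N\ne1)=o(ne^{-J}).
\end{equation}
Put $\va=c_2/12$, $\theta_k=2\theta(1-\va)^k$, $v_k=(1-\va)/\theta_k$ and $V=\max_{i<n}\hm(Y_i)$. Let $K\le C\log J$ be the first index with $v_K\ge t$. By \eqref{U1}, $\P(|S_n|>t,V\le v_0)\le Ce^{-2J}$. This covers the case $\mathcal N=0$. For $v\ge v_0$, \eqref{second} and \eqref{Jtail} give
\begin{equation}\label{two}
\P(V>v,\ \mathcal N\ge2)\le Cn\,e^{t/v-(1+c_2)J},
\end{equation}
which disposes of $V>v_K$.

For $1\le k\le K$, let $b$ be the function \eqref{defb} for the set $D_{\theta_k}$, with $\zeta=\theta_kg$. It is still bounded and satisfies \eqref{dom}, and now $\mu(\zeta/a)=0$. Put $Z=\max_{l<n}\prod_{i\le l}b(Y_i)$. Given $Y$ with $V\le v_k$, the products $\prod_{i\le l}e^{\theta_k\xi_i}/b(Y_i)$, $l<n$, form a martingale of mean one. Hence
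$$
\P(S_n>t\,|\,Y)\le e^{-\theta_kt}Z\qquad\text{on }\{V\le v_k\}.
$$
For a large constant $C'$, Lemma \ref{key} applies to $\tilde b=e^{-C'\theta_k^2}b^{2/\va}$. With the resulting $\varphi$, the sequence $Q\varphi(Y_l)\prod_{i\le l}\tilde b(Y_i)$ is a supermartingale. As $n\theta_k^2\to0$, we get $\P(Z^{2/\va}>x)\le C/x$, and so $\E Z^{1/\va}\le C$.

The same argument applies to $-g$. By H\"older's inequality, \eqref{two} and $\theta_kt\le2J$,
$$
\P(|S_n|>t,\ v_{k-1}<V\le v_k,\ \mathcal N\ge2)\le Ce^{-\theta_kt}\big(ne^{t/v_{k-1}-(1+c_2)J}\big)^{1-\va}\le Cn\,e^{-(1+c_2/2)J}.
$$
Summing over $k$ proves \eqref{one}.

\smallskip
\noindent\emph{Step 3. The other runs are negligible.} Fix $\eta\in(0,1)$. For $j<n$, let $R^0$ be the sum of $|\xi_i|\one_{Y_i\notin B}$ over $0<|i-j|\le\ell$. Let $R^-$ be the largest absolute value of a partial sum of $g$, over at most $n$ time steps, along the trajectory formed by the runs $0,\ldots,j-\ell-1$. Define $R^+$ in the same way from the runs $j+\ell+1,\ldots,n-1$. The variable $R_j=R^0+R^-+R^+$ does not involve $\tau_j$. On $E_j$ it bounds the absolute value of the contribution to $S_n$ of all runs other than $j$.

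For $x\notin B$ we have $6\theta|g(x)|\le a(x)/2$, and so $\E_xe^{6\theta|\xi_0|}\le1+C\theta M(x)$. By \eqref{supQ},
$$
\E(e^{6\theta R^0}|Y_j)\le(1+C\theta)^{2\ell}=1+o(1).
$$
Consider the event that the trajectory defining $R^\pm$ avoids $B$ and $R^\pm>y/3$. By \eqref{U1}, applied with $9\theta$ and $\va=1/2$, it has probability at most $Ce^{-3\theta y}$. For $y\ge\eta/\theta$ its probability is also $o(1)$, by the invariance principle. Together with \eqref{mix}, these estimates give, uniformly in $j$, in $0\le h\le1$ and in $y\ge\eta/\theta$,
\begin{equation}\label{rest}
\E h(Y_j)\one_{E_j}\one_{R_j>y}\le o(1)e^{-2\theta y}\mu h+2e^{-5J}.
\end{equation}

Let $h_s(x)=\P_x(|\xi_0|>s)$. For $s>\|g\|_\infty$ we have
\begin{equation}\label{hs}
e^{-s/m}\le h_s\le e^{-(s-\|g\|_\infty)/m}.
\end{equation}
With \eqref{Jlip} this gives $\mu h_{t-y}\le Ce^{-J+\theta y}$ for all $y\ge0$. We split the range of $R_j$ into intervals of length $\eta/\theta$ and use \eqref{rest} to obtain
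\begin{equation}\label{bigR}
\P(E_j,\ R_j>\eta/\theta,\ |S_n|>t)\le\sum_{1\le k\le J/\eta+1}\big(o(1)e^{-2k\eta}e^{-J+(k+1)\eta}+2e^{-5J}\big)=o(e^{-J}).
\end{equation}

\noindent\emph{Step 4. The main term.} Put $t^\pm=t\pm\eta/\theta$ and
$$
F_j=E_j\cap\{Y_j\in B,\ R_j\le\eta/\theta,\ |T_j-j/\ab|\le\eta n\}.
$$
These events are disjoint. We claim that, uniformly in $j$,
\begin{equation}\label{Fj}
\P(|\xi_j|>t^-,\ F_j^c)=o(e^{-J}).
\end{equation}
The conditions $E_j$ and $R_j\le\eta/\theta$ are handled by \eqref{second} and \eqref{rest} with $h=h_{t^-}$. Off $B$ we have $h_{t^-}\le e^{-10J}$. As for $T_j$, the $\ell$ runs preceding $j$ have total conditional mean length at most $C\ell=o(n)$ given $Y_j$, by \eqref{supQ}. The earlier runs are handled by \eqref{mix} and the law of large numbers. This proves \eqref{Fj}.

By \eqref{one}, \eqref{bigR} and \eqref{Fj},
$$
\P_\nu(|S_n|>t)=\sum_{j<n}\P_\nu(F_j,\ |S_n|>t)+o(ne^{-J}).
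$$
Run $j$ contributes $g(Y_j)\min(\tau_j,(n-T_j)_+)$ to $S_n$. Define
$$
H_j^\pm=\Big\{|\xi_j|>t^\pm,\ \ \frac j{\ab}<n-\frac t{|g(Y_j)|}\mp2\eta n\Big\}.
$$
As $t^\pm=t(1\pm\eta/J)$, on $F_j$ the event $H_j^+$ implies $|S_n|>t$, and $|S_n|>t$ implies $H_j^-$. By \eqref{Fj}, up to an error $o(ne^{-J})$, the probability $\P_\nu(|S_n|>t)$ lies between $\sum_j\P_\nu(H_j^+)$ and $\sum_j\P_\nu(H_j^-)$.

In these sums we may replace $\nu$ by $\mu$. Indeed, for $j>\ell$ each term changes by at most $Ce^{-5J}$, by \eqref{mix}, and the terms $j\le\ell$ add up to at most $C\ell e^{-J}$. For a given value $x$ of $Y_j$, the number of $j<n$ which satisfy the second condition in $H_j^\pm$ is $\ab(n-t/|g(x)|)_++O(\eta n)$. By \eqref{hs} and \eqref{Jlip}, $\mu|h_{t^\pm}-e^{-t/m}|=O(\eta)e^{-J}$. Hence both sums equal $\Lambda_n+O(\eta)ne^{-J}$ for large $n$, with an implicit constant independent of $\eta$. In view of \eqref{Lam}, letting $\eta\to0$ ends the proof.
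\end{proof}

\begin{proof}[Proof of Corollary \ref{corPM}]
Proposition \ref{propPM} applies, and $d\pi/d\mu=\ab/a\le C(1+w)$ belongs to every $L^p(\mu)$. In \eqref{JPM}, the left hand side is at least $c\P(W>u)$ for large $u$. The right hand side is at most $\P(1+W>u/\log^3u)+e^{-c\log^3u}$. Thus $J(u)\sim(\log u)^2/(2s^2)$. For $\va t\le u\le t$ we have $J(u)-\log n\sim J(t)$, and for $u\le\va t$ the first term in \eqref{defI} is at least $(1-\va)^2t^2/(2n\sigma^2)$. So $I_n(t)\sim\min(t^2/(2n\sigma^2),J(t))$, and Theorem \ref{thmA} gives the result.
\end{proof}

\paragraph{Examples continued}
Below $\va>0$ is a small fixed accuracy and $d\nu/d\mu$ is bounded.

In Example 1, let $\pi$ and $q$ be exponential distributions with rates $1$ and $\omega\in(1,2)$. Then $q(w>v)=(\omega v)^{-k}$ for large $v$, where $k=\omega/(\omega-1)>2$, and $d(v)\to1$. Let $g$ be bounded and centered, with $|g(x)|\to\gamma>0$ as $x\to\infty$. Conditions (B) and (C) hold, and $\int e^{-y/w}dq\sim\Gamma(k+1)(\omega y)^{-k}$, where $\Gamma$ is Euler's function. Theorem \ref{thmB} gives
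$$
\P_\nu(|S_n|>\va n)\sim\Gamma(k+1)\Big(1-\frac\va\gamma\Big)\Big(\frac\gamma{\omega\va}\Big)^kn^{-1/(\omega-1)} .
$$

In Example 2 with log-normal noise, Theorem \ref{thmB} applies as soon as $t/(\sqrt n\log^2n)\to\infty$. The formula is simplest for the ideal proposal $q(x,\cdot)=\pi_0$ and a centered $g$ with values $\pm1$. Then $a=d(w)/w$ with $d(w)=\E\min(w,W)$, and the integral equals $(n-t)\E\,d(W)(1-d(W)/W)^t$. The region $W\le t^{3/4}$ contributes at most $e^{-ct^{1/4}}$ to the expectation. On its complement the integrand is $(1+o(1))e^{-t/W}$. Therefore
$$
\P_\nu(|S_n|>\va n)\sim(1-\va)\,n\,\E e^{-\va n/W}.
$$

In Example 3, let $g(x)=x_1$. Since $r\to1/2$ at infinity, Laplace's method gives
$$
J(u)\sim\min_{x>0}\Big(\frac{x^\beta}\beta+\frac{u\log2}x\Big)=\Big(1+\frac1\beta\Big)(u\log2)^{\beta/(\beta+1)} .
$$
Here Theorem \ref{thmA} takes exactly the form of Nagaev's formula. The power $\beta/(\beta+1)$ is the one given by the inequality of \cite{AB} with a drift function proportional to $e^{U/2}$, so that power cannot be improved.

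\end{document}
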